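\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{definition}{Definition}
\newcommand{\ot}{\widetilde{O}}
\DeclareMathOperator*{\E}{\mathbf{E}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\poly}{poly}

\title{MST in the Congested Clique using $\ot(n)$ Messages\\ Requires $\Omega(\sqrt{\log n/\log\log n})$ Rounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{minimum spanning tree (MST)} can be computed in $O(1)$ rounds of the \emph{Congested Clique}. It can also be computed with $\ot(n)$ messages, but the algorithm of Pemmaraju and Sardeshmukh (FSTTCS 2016) that does so takes $O(\log n\log^* n/\log\log n)$ rounds.

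This paper shows that a slowdown by a power of $\log n$ is unavoidable. There is a constant $c>0$ such that, for large $n$ and $1\le r\le c\sqrt{\log n/\log\log n}$, every $r$-round algorithm that computes an exact MST with probability $2/3$ needs $n^{1+c/r^2}$ messages. Hence $\ot(n)$ messages require $\Omega(\sqrt{\log n/\log\log n})$ rounds. The bound holds when nodes know their neighbors' IDs, share randomness, and may send any number of $O(\log n)$-bit messages over a link in a round.

The proof uses a hierarchy of clusters in which the unresolved edges of one level hide, for one more round, the single node that has edges leaving a cluster of the next level.
\end{abstract}

\section{Introduction}

In the \emph{Congested Clique}, $n$ nodes communicate in synchronous rounds, and any node can send an $O(\log n)$-bit message to any other. Each node starts with the edges incident on it in a weighted input graph. The round complexity of the \emph{minimum spanning tree (MST)} problem in this model fell from $O(\log\log n)$~\cite{Lotker} to $O(\log\log\log n)$~\cite{Hegeman}, then to $O(\log^*n)$~\cite{GP}, and finally to $O(1)$~\cite{JN,Nowicki}.

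Hegeman et al.~\cite{Hegeman} also showed that $\ot(n)$ messages suffice if $O(\log^5 n)$ rounds are allowed.\footnote{We write $\ot(f)$ for $O(f\cdot\poly(\log n))$ and $[k]$ for $\{1,\dots,k\}$. Logarithms are base 2.} Pemmaraju and Sardeshmukh~\cite{PS} gave a trade-off between the two resources: $O(\log^*n/\varepsilon)$ rounds with $\ot(n^{1+\varepsilon}/\varepsilon)$ messages. At $\ot(n)$ messages this is still nearly logarithmic time. Their work leads to a basic question. Is a trade-off necessary, or can one algorithm be ``super-fast'', say $\poly(\log\log n)$ rounds, and also use $\ot(n)$ messages?

\paragraph{Our Contributions.} We prove that a trade-off is necessary.

\begin{theorem}\label{thm:main}
There is a constant $c>0$ such that the following holds for all large $n$ and all $1\le r\le c\sqrt{\log n/\log\log n}$. Suppose that on every connected weighted $n$-node graph, with probability at least $2/3$, a Congested Clique algorithm computes an MST within $r$ rounds and $M$ messages. Then $M\ge n^{1+c/r^2}$. This holds with shared randomness and with no limit on the number of messages per link per round.
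\end{theorem}

Solving for $r$ gives the following.

\begin{corollary}\label{cor:main}
For $\log\log n/\log n\le\varepsilon\le1$, such an algorithm with $n^{1+\varepsilon}$ messages needs $\Omega(1/\sqrt{\varepsilon})$ rounds. With $\ot(n)$ messages it needs $\Omega(\sqrt{\log n/\log\log n})$ rounds.
\end{corollary}

So the round complexity of MST with $\ot(n)$ messages is $(\log n)^{\Theta(1)}$. Our bound is roughly the square root of the round complexity in~\cite{PS}, and we do not address this gap.

\paragraph{Applications.} The theorem separates MST from spanning tree construction. If a link can carry $\poly(\log n)$ messages per round, linear sketches~\cite{AGM} give a spanning tree in $O(1)$ rounds with $\ot(n)$ messages, while Corollary~\ref{cor:main} still applies to MST. The theorem also applies when all nodes talk to a central coordinator and only the total communication is limited, since one node can play the coordinator.

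\subsection{Technical Preliminaries}

\paragraph{Congested Clique model.} The IDs are $1,\dots,n$. Each node knows all IDs, and it knows the weight and the other endpoint of each incident edge (the KT1 assumption). Weights and messages have $O(\log n)$ bits. Local computation is unrestricted. At the end, each node outputs its incident MST edges. Our graphs have equal weights on some edges, and the proof is unaffected if ties are broken by IDs.

\paragraph{Information theory.} We write $H$ for entropy, $\mathbf I$ for mutual information and $\KL$ for relative entropy. \emph{Distance} means total variation distance. We use the chain rule, Pinsker's inequality, and superadditivity: $\sum_\ell\KL(\mu_\ell\|\nu_\ell)\le\KL(\mu\|\bigotimes_\ell\nu_\ell)$, where the $\mu_\ell$ are the marginals of $\mu$. We also need the following fact.

\begin{lemma}\label{lem:mark}
Suppose an experiment marks each of $k$ items independently with probability $p$. We may pick a uniform item and condition on its being marked, or we may pick uniformly among the marked items. The two laws of (outcome, item) are within distance $1/\sqrt{pk}$.
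\end{lemma}
\begin{proof}
If $X$ items are marked, the first law has density $X/pk$ with respect to the second, and $\E|X/pk-1|\le1/\sqrt{pk}$.
\end{proof}

\subsection{Overview of the Proof}

Low-message algorithms add up sketches over a set of nodes so that internal edges cancel. This reveals edges leaving the set even though no single node knows which of its edges leave. Our input makes the cancellation proceed one level per round.

The nodes form clusters on $h$ levels. Inside a cluster, many \emph{rows} have edges to \emph{columns}. One row, the \emph{center}, also has blocks of edges in $b$ increasing weight classes. For a secret index $j$, the blocks below $j$ stay inside the cluster, block $j$ enters a \emph{parent} cluster on the next level, and the blocks above $j$ go to a \emph{dump}. A coin decides whether each block is present. The MST identifies the centers. The induction has three steps.

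\begin{description}
\item[An unknown center says little about block $j$.] Until a center has been found, it gets only an average share of the communication, and it does not know $j$. Its heavier blocks then conceal whether block $j$ is present.
\item[Children add noise to the parent.] If many children conceal this bit, the parent's columns cannot report whether one more star of edges enters them. They cannot tell a child's center from one of their own rows, so stars from their own rows go unnoticed too.
\item[The noise hides the parent's center.] We can therefore show the columns every edge that a given row \emph{might} have. The edges it really has become its private randomness, and this randomness masks the extra blocks of a center.
\end{description}

These steps compare executions in which the two endpoints of an edge disagree about its presence. A parity check over all nodes would detect this. We disable such checks by letting many copies of the construction share some nodes next to their dumps, and then removing a few of those nodes by a direct-sum argument.

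With $K$ bits per node, blocks grow by a factor $K^{O(1)}$ from each level to the one below, so they have size $K^{O(h)}$. A parent needs $K^{O(h)}$ children. Hence $n=K^{O(h^2)}$.

\subsection{Related Work}

If nodes do not know their neighbors' IDs, MST needs $\Omega(m)$ messages on $m$-edge graphs~\cite{Hegeman}. That bound fails in KT1~\cite{Hegeman,KKT}; see~\cite{IKM} for recent KT1 trade-offs in the \textsc{Congest} model. For the KT1 Congested Clique, Robinson~\cite{Rob23} showed that one-round MST algorithms need bandwidth $\Omega(\log^3n)$. Superlinear KT1 message bounds are known for spanners~\cite{Rob21}. We know of no published MST bound of the form $n^{1+\Omega(1)}$ that holds for every constant number of rounds. Super-constant round bounds without a message limit face a circuit complexity barrier~\cite{DKO}. We avoid it because the communication we allow is far smaller than the input.

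The closest result is by Assadi, Kol, and Zhang~\cite{AKZ}: MST in $p$ passes over a dynamic stream needs $n^{1+\Omega(1/p)}$ space. Their proof relies on edge deletions and does not apply when each node sees all its edges. Like them, we use the augmented index argument of Miltersen et al.~\cite{MNSW}. Hiding important edges among decoys by random IDs follows Nelson and Yu~\cite{NY} and Robinson~\cite{Rob21}. Lemmas~\ref{lem:local} and~\ref{lem:dec} adapt standard steps from parallel repetition and direct product theorems~\cite{Raz,JPY}.

\section{MST Lower Bound}

In this section we describe the input and derive Theorem~\ref{thm:main} from two statements, Lemma~\ref{lem:local} and Theorem~\ref{thm:safe}. The latter is the main step and is proved in Section~\ref{sec:safe}. Supporting lemmas are proved in Section~\ref{sec:tools}.

\subsection{The input distribution}

Fix integers $h\ge2$ and $K\ge h^3$, with $K$ larger than a suitable absolute constant. Put
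\[
b=K^4,\qquad d=2K^{40},\qquad z=K^{50h},\qquad L=z^{300}.
\]
Let $N\ge L^2$ be a multiple of $b^h$, let $N_*=NL^h$, and let $n\ge(3h+2)L^2N_*$. We build a random multigraph on $n$ \emph{roles}. An independent uniformly random bijection $\sigma$ assigns IDs to the roles. Weights are strings in $[b]^h$, ordered lexicographically. All random choices below are independent.

\paragraph{Roles.} There are $L^2$ \emph{copies} and $L^2N_*$ \emph{dump hubs}. Any remaining roles are isolated. A copy has a \emph{dump}, which consists of $N_*$ \emph{columns}. For each $i\in[h]$ it also has one \emph{level-$i$ cluster} for every label $(p,l)\in[b]^{i-1}\times[L]^{h+1-i}$. Such a cluster has $N(L/b)^{i-1}$ \emph{rows}, equally many \emph{columns}, and equally many \emph{hubs}. Thus each level of a copy has $N_*$ roles of each of these three kinds.

Every hub has a fixed weight. All weights are equally frequent among the hubs of each cluster, and among the dump hubs.

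\paragraph{Blocks.} A \emph{level-$i$ shape} is a random multiset of strings in $[b]^{h-i}$. A level-$h$ shape consists of one empty string. For $i<h$, a \emph{trial for $c$} does nothing with probability $1/2$. Otherwise it draws a level-$(i+1)$ shape and contributes its strings, each prefixed by $c$. A level-$i$ shape is \emph{wide} or \emph{narrow}, with probability $1/2$ each. A wide shape makes $d$ trials for each $c\in[b]$. A narrow shape picks $j\in[b]$ uniformly and makes one trial for each $c<j$.

Let $u$ be a row of the level-$i$ cluster $(p,l)$, and let $X$ be a cluster or a dump. To draw a \emph{block of class $c$ from $u$ into $X$}, draw a level-$i$ shape. For each string $w$ in it, join $u$ to a uniformly random column of $X$ by an edge whose weight is the concatenation $p\,c\,w$.

\paragraph{Edges.} A \emph{switch} is a fair coin. There are three kinds of edges.
\begin{enumerate}
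\item Each hub of a cluster has a switch with each column of that cluster. Each dump hub has a switch with each dump column of every copy. If the switch is on, the two are joined by an edge with the hub's weight.
\item Each row has $K$ \emph{bundles}, and a bundle has $d$ \emph{slots} of each class $c\in[b]$. A slot has two \emph{options}. Each option is void with probability $1/2$, and is otherwise a class-$c$ block into the row's own cluster. A switch \emph{selects} the option that is present. We call this switch \emph{off} if it selects a void option and the other option is a block.
\item Each cluster $(p,l)$ is \emph{active} with probability $1/K$. An active cluster picks a uniform row as its \emph{center} and a uniform $j\in[b]$. Its \emph{parent} is the cluster $(pj,l^-)$ on the next level, where $l^-$ is $l$ without its first symbol. On level $h$ the parent is the dump. The center has blocks $a_1,\dots,a_b$ of classes $1,\dots,b$, with switches $y_1,\dots,y_b$, and $a_c$ is present if $y_c=1$. Block $a_c$ goes into the cluster itself if $c<j$, into the parent if $c=j$, and into the dump if $c>j$.
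\end{enumerate}
An active cluster is a \emph{child} of its parent. It is \emph{open} if $y_j=0$. Its \emph{ports} are the columns of $a_j$, and its \emph{garbage columns} are the columns of $a_{j+1},\dots,a_b$, whether or not these blocks are present. All blocks of a row together have at most $2K(bd)^h\le z$ edges.

The \emph{view} of a node is the multiset of pairs (ID of neighbor, weight) over its present edges. To get a simple connected graph, add the path $1,2,\dots,n$ with weights above all others, and keep only a lightest edge among parallel edges. Each node can do this from its view.

\begin{lemma}\label{lem:cut}
Let $C$ be an active level-$h$ cluster with $y_c=1$ for some $c\ge j$. Then every MST contains an edge, with weight in $[b]^h$, from the center of $C$ to the dump.
\end{lemma}
\begin{proof}
Let $C$ have label $(p,l)$, and let $U$ be the union of $C$, its children, their children, and so on. Ignore the heavy path. An edge leaving $U$ belongs either to a block $a_c$ of $C$ with $c\ge j$, or to a block that a descendant sends to the dump. In the first case its weight begins with $p$. In the second case, if the descendant has level $i$, its weight begins with $p_1\cdots p_{i-1}c$ for some $c>p_i$. So all lightest edges leaving $U$ are of the first kind, and every MST contains one of them.
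\end{proof}

\subsection{Polling protocols and safe clusters}

In each round of a \emph{polling protocol}, a coordinator sends every node an \emph{instruction} and receives a \emph{reply}. The instruction specifies the length of the reply. The reply is a fixed function of the node's ID, its view, and the instructions it has received. The coordinator is deterministic given a random \emph{tape}, which includes $\sigma$.

A node's instructions and replies form its \emph{conversation}, and all conversations together form the \emph{transcript}. The \emph{cost} of a node is the length of its conversation, with instructions written in a prefix-free code. A node is \emph{consistent} with a conversation if its view produces those replies to those instructions.

We will often use the following \emph{box property}. Given the tape, a transcript occurs if and only if its instructions are the ones the coordinator would send and every node is consistent with it. This holds for any assignment of views, even one that does not come from a graph.

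A \emph{local protocol} is an $h$-round polling protocol with three restrictions.
\begin{itemize}
\item Only the nodes of one copy take part. Dump hubs do not take part, but their edges remain in the views of the dump columns.
\item Among the dump hubs, $L$ of each weight are designated \emph{silent}. Given $\sigma$ and the switches of the non-silent dump hubs, the tape is independent of the rest of the copy's input.
\item The total cost is always at most $KN_*$.
\end{itemize}
So a uniformly random row, column or hub of a given level has expected cost at most $K$, and so does a uniformly random dump column.

\begin{lemma}[Localization]\label{lem:local}
Consider an $h$-round polling protocol on the whole graph, with tape $\sigma$ and total cost always at most $KL^2N_*/200$. Then some copy has a local protocol, with the same reply functions, that reproduces the joint law of $\sigma$, the copy's input and the copy's conversations up to distance $1/50$.
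\end{lemma}

Fix a local protocol. A \emph{panel} of a cluster is a uniformly random set of its hubs with $z^{20}$ hubs of each weight. It has at most $z^{21}$ members. Let $B_\circ$ be a panel drawn in the same way from the silent hubs. Panels are used only in the analysis and are independent of the execution.

Let $A$ be an active level-$i$ cluster, and let $a$ be a set of edges at its center. Redraw $y_{j+1},\dots,y_b$ and the switches between $B_\circ$ and the garbage columns of $A$. Let the center see $a$ in place of block $j$. Define $\rho_A(a)$ as the probability that the center and the garbage columns are then consistent with their actual conversations in the first $i$ rounds. If $A$ is open, then $\rho_A(\emptyset)>0$.

\begin{definition}[Safe cluster]
An open cluster $A$ is \emph{safe} if a new random class-$j$ block $a$ from its center into its parent satisfies $\rho_A(a)/\rho_A(\emptyset)\in[1/2,2]$ with probability at least $1-K^{-2}$. Let $\varepsilon_i$ be the probability that a uniformly random level-$i$ cluster is not safe, given that it is open. Put $\varepsilon_0=0$.
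\end{definition}

\begin{theorem}\label{thm:safe}
For every local protocol and every $i\in[h]$, we have $\varepsilon_i\le\varepsilon_{i-1}+O(1/K)$, with an absolute implied constant.
\end{theorem}

\subsection{Trading messages and time}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $h=2r+3$ and $K=\lfloor n^{1/(10^5h^2)}\rfloor$. If $c$ is small enough, then $K\ge\log^{10}n\ge h^3$. Also $L^{h+5}\le n$. Let $N$ be the largest multiple of $b^h$ with $(3h+2)NL^{h+2}\le n$. Then $N\ge L^2$ and $L^2N_*\ge n/(6h+4)$.

Assume that $M\le n\sqrt K$. Fix the algorithm's coins so that it succeeds with probability at least $2/3$ on our distribution. We turn it into a polling protocol.

Each round of the algorithm takes two polling rounds. In the first, the coordinator delivers the pending messages and asks each node how many it will send. In the second, it collects them. Two more rounds collect the output edges in the same way. The coordinator gives up, and sends only empty instructions, if more than $M$ messages or more than $2n$ output edges are announced.

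One round remains. In each level-$h$ cluster, the coordinator picks a row that has an output edge to the dump with weight in $[b]^h$, if there is one. It asks that row for its whole view, which takes $O(z\log n)$ bits.

The total cost is $O((M+hn)\log n)\le KL^2N_*/200$, so Lemma~\ref{lem:local} applies. Pick a uniformly random open level-$h$ cluster $A$ in the copy given by that lemma. The probability that $y_{j+1},\dots,y_b$ are all zero is at most $2/b$. Only the center of $A$ has edges to the dump with weight in $[b]^h$. Hence, by Lemmas~\ref{lem:cut} and~\ref{lem:local}, in the local protocol the center of $A$ sends its whole view with probability at least $0.6$.

In that case $\rho_A(a)=0$ for every class-$j$ block $a$. Indeed, $a$ is a single edge of class $j$, and changing heavier blocks cannot restore the view. By Lemma~\ref{lem:mark}, $\varepsilon_h\ge1/2$. But Theorem~\ref{thm:safe} gives $\varepsilon_h=O(h/K)$, a contradiction. Therefore $M>n\sqrt K\ge n^{1+c/r^2}$.
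\end{proof}

\section{Hiding a Center for One More Round}\label{sec:safe}

In this section we prove Theorem~\ref{thm:safe}. We use three tools, whose proofs are in Section~\ref{sec:tools}. The first says that a few nodes can create only a little correlation.

\begin{lemma}[Decoupling]\label{lem:dec}
In a polling protocol, let $S$ determine the tape and a set $B$ of nodes. Let $\xi_1,\dots,\xi_k$ be independent given $S$, and suppose that together with $S$ they determine all views. Suppose that, given $S$, the view of each node outside $B$ depends on at most one $\xi_\ell$. Let $\Pi$ be the transcript of the first $t$ rounds. Let $\nu_\ell$ be the law of $\xi_\ell$ given $S$, conditioned on consistency with $\Pi$ of the nodes outside $B$ that depend on $\xi_\ell$. Then
\[
\E\,\KL\Bigl(\mathrm{law}(\xi_1,\dots,\xi_k\mid S,\Pi)\,\Big\|\,\bigotimes\nolimits_\ell\nu_\ell\Bigr)\le\E[\text{total cost of }B].
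\]
\end{lemma}

The second says that a short description cannot tell where a random ID comes from. Let $\omega$ be a random variable independent of $\sigma$. In our applications it consists of the input, described in terms of roles, and of choices made in the analysis. Let $F$ be a set of roles determined by $\omega$. Let $D$ be any random variable with $H(D\mid\omega)\le z^{70}$. A random tuple of roles is \emph{fresh} if:
\begin{itemize}
\item its length is at most $z$ and is determined by $\omega$;
\item given $\omega$, its entries are independent of each other and of $(\sigma,D)$, and each is uniform on a set determined by $\omega$;
\item for each entry, with probability $1-O(z^{-200})$, this set has size at least $z^{200}$ and the entry is outside $F$.
\end{itemize}

\begin{lemma}[Fresh IDs]\label{lem:fresh}
If $T$ and $T'$ are fresh tuples of equal length, then $(\omega,\sigma|_F,D,\sigma(T))$ and $(\omega,\sigma|_F,D,\sigma(T'))$ are within distance $O(z^{-5})$.
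\end{lemma}

The third says that a node's own switches can absorb extra edges. Fix $t\le h$, a node $v$, and a set $I$ of its switches. For a set $f$ of edges at $v$, redraw the switches in $I$ and add $f$ to the view of $v$. Let $q_v(f)$ be the probability that $v$ is then consistent with its actual $t$-round conversation.

\begin{lemma}[Masking]\label{lem:mask}
The following hold in a local protocol.
\begin{enumerate}
\item[(a)] Let $v$ be a uniform row of a given level. Let $I$ consist of $d/2$ random switches of each class in one of its bundles. Let $f_1,\dots,f_b$ be new blocks from $v$ of classes $1,\dots,b$. The bundle and the targets of the blocks are chosen independently of the execution. Put $f_y=\bigcup_{c:y_c=1}f_c$. With probability at least $1-K^{-3}$,
\[
\E_{y\in\{0,1\}^b}|q_v(f_y)-q_v(\emptyset)|\le K^{-3}q_v(\emptyset).
\]
\item[(b)] Let $v$ be a uniform column of a given level or of the dump. Let $I$ consist of its switches with a panel of its cluster, or with $B_\circ$ for the dump. Let $u$ be a uniform row of a cluster chosen independently of the execution. If $v$ is on a level $i\ge2$, then $u$ may instead be the center of a uniform open child of its cluster. Let $e$ join $v$ to $u$, with a weight chosen independently of the execution. With probability at least $1-z^{-3}$,
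\[
|q_v(e)-q_v(\emptyset)|\le2z^{-3}q_v(\emptyset).
\]
\end{enumerate}
In both cases $\E\log(1/q_v(\emptyset))\le K$.
\end{lemma}

For the rest of this section, $C$ is a uniformly random level-$i$ cluster and $t=i-1$. Conversations and costs refer to the first $t$ rounds unless we say otherwise.

\subsection{Children add noise to the parent}

Assume $i\ge2$. There are $L$ clusters that can be children of $C$, and each is an open child with probability $1/(2Kb)$. So $C$ has at least $z^{290}$ open children, except with probability far below $z^{-200}$. We absorb this exception into the error terms.

A \emph{star} is a multiset of pairs (weight, column of $C$). Block $a_j$ of a child of $C$ defines a random star. Conditioning on the kind of its shape gives a \emph{random wide star} or a \emph{random narrow star}.

A \emph{noise source} $\mathcal S=(B,\mathcal K)$ consists of a panel $B$ of $C$ and a uniformly random set $\mathcal K$ of $z^{30}$ children of $C$. The \emph{team} of a child $A$ consists of its center, its ports and its garbage columns. Let $\xi_A$ consist of its switches $y_j,\dots,y_b$, the switches between $B$ and its ports, and the switches between $B_\circ$ and its garbage columns. Call $A$ \emph{quiet} if each of its ports has cost at most $z^{30}$.

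Take a row $u$, a star $s$ and a noise source $\mathcal S$.
\begin{itemize}
\item The \emph{hidden switches} are the $\xi_A$ of the quiet $A\in\mathcal K$, and the switches between $B$ and the columns of $s$.
\item The \emph{witnesses} are the teams of the quiet $A\in\mathcal K$, the hubs in $B$, and the columns of $s$. No other node of the copy sees a hidden switch.
\item $W^0$ is the probability that all witnesses are consistent with their conversations after the hidden switches are redrawn.
\item $W^1$ is the same probability when the columns of $s$ also see edges to $u$, with the weights given by $s$.
\end{itemize}
Call $(u,s,\mathcal S)$ \emph{good} if the ports and garbage columns of $\mathcal K$ and the columns of $s$ are pairwise distinct, $W^0>0$, and $|W^1/W^0-1|\le1/z$.

\begin{lemma}\label{lem:noise}
Independently choose a uniform row $u$ of $C$, a random narrow star $s_0$, random wide stars $s_1,\dots,s_K$, and noise sources $\mathcal S_0,\dots,\mathcal S_K$. With probability at least $1-\varepsilon_{i-1}-O(1/K)$, all triples $(u,s_\gamma,\mathcal S_\gamma)$ are good.
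\end{lemma}

\begin{proof}
We first prove this with $u$ replaced by the center $u_A$ of a uniform open child $A$ of $C$. We claim that for each $\gamma$,
\begin{equation}\label{eq:claim}
\Pr\bigl[\rho_A(s_\gamma)/\rho_A(\emptyset)\in[1/2,2]\text{ and }(u_A,s_\gamma,\mathcal S_\gamma)\text{ is not good}\bigr]=O(z^{-2}).
\end{equation}

Choose a panel $B$ and a random set of $z^{30}+1$ children. Let $A$ be a uniform member of this set, let $\mathcal K$ be the others, and let $s$ be block $a_j$ of $A$. With probability $1/4$, the child $A$ is open and $s$ has the same kind of shape as $s_\gamma$. An absent block does not affect the execution. So by Lemma~\ref{lem:mark}, conditioning on this event gives the experiment in \eqref{eq:claim} up to distance $O(z^{-5})$.

For the moment we do not condition. The ports and garbage columns of the chosen children are distinct except with probability $O(z^{62}/N)$. When they are distinct, apply Lemma~\ref{lem:dec} to the variables $\xi$ of these children. Here $S$ consists of the rest of the input, the tape, the panels and the chosen set. The expected cost of $B$ is at most $Kz^{21}\le z^{22}$.

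Let $\mu_A$ be the law of $\xi_A$ given $S$, the transcript, and the variables $\xi$ of the chosen children that are not quiet. Quietness is determined by $S$ and the transcript. So the chain rule and superadditivity bound the expected sum of $\KL(\mu_{A'}\|\nu_{A'})$ over the quiet chosen children $A'$ by $z^{22}$. Since $A$ is uniform in the chosen set, Pinsker's and Markov's inequalities give
\[
\Pr[A\text{ is quiet, and }\mu_A\text{ and }\nu_A\text{ are at distance more than }z^{-2}]\le z^{-2}.
\]

Now condition on the event of probability $1/4$. The ports of $A$ are then uniform columns, independent of the execution. So $A$ is quiet except with probability $O(z^{-5})$. If it is quiet, the odds of $y_j=1$ against $y_j=0$ are
\[
\frac{\rho_A(s)}{\rho_A(\emptyset)}\cdot\frac{W^1}{W^0}\quad\text{under }\mu_A,
\qquad
\frac{\rho_A(s)}{\rho_A(\emptyset)}\cdot\prod_{\text{ports }v}\frac{q_v(e_v)}{q_v(\emptyset)}\quad\text{under }\nu_A,
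\]
where $e_v$ is the edge of $s$ at $v$. By Lemma~\ref{lem:mask}(b), the product is $1\pm O(z^{-2})$ except with probability $O(z^{-2})$. If $\rho_A(s)/\rho_A(\emptyset)\in[1/2,2]$, the odds under $\nu_A$ then lie in $[1/3,3]$. In this range, distance at most $z^{-2}$ forces the two odds to agree up to a factor $1\pm O(z^{-2})$. Hence $W^1/W^0=1\pm O(z^{-2})$, which proves \eqref{eq:claim}.

By Lemma~\ref{lem:mark}, a uniform open child $A$ of $C$ is safe with probability at least $1-\varepsilon_{i-1}-O(z^{-5})$. If $A$ is safe, each ratio $\rho_A(s_\gamma)/\rho_A(\emptyset)$ is outside $[1/2,2]$ with probability at most $2K^{-2}$, because each kind of shape has probability $1/2$. A union bound over $\gamma$ proves the lemma for $u_A$.

It remains to replace $u_A$ by $u$, which we do with Lemma~\ref{lem:fresh}. Let $\omega$ consist of the input, $C$, $B_\circ$, the stars and the noise sources. Let $F$ contain the panels, the teams of all children in the noise sources, the columns of the stars, and every role with a present or absent edge to one of these. Let $D$ list
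\begin{itemize}
\item the conversations of the hubs in the noise sources and of the columns of the stars;
\item which children in the noise sources are quiet;
\item for each such quiet child $A'$, the conversations of its ports and the two numbers $\rho_{A'}(\emptyset)$ and $\rho_{A'}(a_j)$, where $a_j$ is its own block.
\end{itemize}
Each of these numbers has at most $z^{23}$ bits, so $H(D\mid\omega)\le z^{70}$.

Whether all triples are good is one fixed function of $\omega$, $\sigma|_F$, $D$ and the ID of the row in question. This is because the center and garbage columns of a quiet child enter $W^0$ and $W^1$ only through its two numbers. The row $u$ or $u_A$ lies in $F$ only if it is the center of a child in a noise source, or one of its at most $z$ edges hits one of at most $z^{33}$ independently chosen columns. So both rows are fresh, and the replacement changes the probability by $O(z^{-5})$.
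\end{proof}

\subsection{The noise hides the center}

Now let $i\ge1$. We draw a \emph{sample} as follows.
\begin{itemize}
\item Draw $C$, the input, the tape and $B_\circ$, conditioned on $C$ being inactive.
\item Independently draw what $C$ would have if it were open: a center $u$, an index $j$, blocks $a_1,\dots,a_b$, and $y$ with $y_j=0$. Put $a_y=\bigcup_{c:y_c=1}a_c$.
\item Pick a uniform bundle $\gamma^*\in[K]$ of $u$, and a set $I$ of $d/2$ random switches of each class in that bundle.
\item If $i\ge2$, draw noise sources $\mathcal S_0,\dots,\mathcal S_K$.
\end{itemize}
Conditioning on inactivity multiplies probabilities and expected costs by at most $1+2/K$.

Let $s_0$ be the star formed by the blocks $a_c$ with $c<j$ and $y_c=1$. For $\gamma\in[K]$, let $s_\gamma$ be the star formed by the \emph{unselected} options in bundle $\gamma$ of $u$. For $i\ge2$, the definition of shapes makes $s_0$ a random narrow star and each other $s_\gamma$ a random wide star. These stars are independent of each other and of the execution on the sampled input.

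We run the protocol on the sample in five ways, listed in Table~\ref{tab:runs}. They differ only in who sees the edges at $u$. Run $P_0$ is the true execution given that $C$ is inactive. Run $P_4$ is the true execution given that $C$ is open.

\begin{table}[ht]
\centering\small
\caption{The edges at $u$ that each node sees in the five runs.\label{tab:runs}}
\begin{tabular}{llll}
\hline
\textbf{Run} & \textbf{Row $u$} & \textbf{Columns of $C$} & \textbf{Dump columns}\\ \hline
$P_0$ & selected options & selected options & none\\
$P_1$ & selected options & all options, $s_0$ & none\\
$P_2$ & selected options, $a_y$ & all options, $s_0$ & none\\
$P_3$ & selected options, $a_y$ & selected options, $s_0$ & none\\
$P_4$ & selected options, $a_y$ & selected options, $s_0$ & $a_c$ for $c>j$, $y_c=1$\\ \hline
\end{tabular}
\end{table}

We compare runs through \emph{records}. A record consists of the transcript and the sample with certain switches erased. By the box property, a record whose instructions are correct has the following probability: the probability of its part of the sample, times the fraction of settings of the erased switches that make all nodes consistent. The erased set may depend on the record, since the records still partition the pairs (sample, transcript).

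The \emph{outcome} $Z$ consists of the $t$-round transcript and the sample, omitting the hub switches of $C$ and the $\xi_A$ of all children in the noise sources. Let $\widetilde Z$ be obtained from $Z$ by redrawing the switches in $I$. They are drawn uniformly among the settings for which $u$, seeing its selected options and $a_y$, is consistent with its conversation. If there is no such setting, let $\widetilde Z=Z$. In all runs, $q_u(f)$ refers to the view made of the selected options and $f$.

\begin{lemma}\label{lem:hide}
For every set $\mathcal E$ of outcomes, $P_3(Z\in\mathcal E)\ge P_0(\widetilde Z\in\mathcal E)-\varepsilon_{i-1}-O(1/K)$.
\end{lemma}

Both here and below, $\mathcal N$ is the event that there are no collisions. It requires that the panels of the noise sources are disjoint, and so are their sets of children. It also requires that the following columns are pairwise distinct: the endpoints of all options of $u$, the endpoints of $a_1,\dots,a_b$, and the ports and garbage columns in the noise sources. It has probability $1-O(z^{-5})$ and does not depend on any switch.

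\begin{proof}
If $i=1$ the transcript is empty, and the two probabilities are equal. Let $i\ge2$.

Let $G_\gamma$ be the event that $\mathcal N$ holds and $(u,s_\gamma,\mathcal S_\gamma)$ is good. In every run, we evaluate this with the views of $P_0$ and the transcript of that run. Thus $G_\gamma$ is one fixed set of pairs (sample, transcript). On $\mathcal N$, different $\gamma$ have disjoint witnesses and disjoint hidden switches. Moreover, $G_\gamma$ does not depend on the switches of any bundle of $u$ other than bundle $\gamma$.

Consider a record in $\mathcal N$ with the hidden switches of all $K+1$ triples erased. Its probabilities in the runs satisfy
\begin{equation}\label{eq:ratio}
P_1\cdot\prod_{\gamma=0}^KW^0_\gamma=P_0\cdot\prod_{\gamma=0}^KW^1_\gamma,
\qquad
P_2\cdot\prod_{\gamma=1}^KW^0_\gamma=P_3\cdot\prod_{\gamma=1}^KW^1_\gamma .
\end{equation}
So $P_0$ and $P_1$ agree up to a factor $1\pm O(K/z)$ on $G_0\cap\dots\cap G_K$. The same holds for $P_2$ and $P_3$ on $G_1\cap\dots\cap G_K$. Such a record determines $Z$ and all the $G_\gamma$.

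Define $\phi(Z)=\Pr[\widetilde Z\in\mathcal E\mid Z]$ if $q_u(a_y)\ge(1-1/K)q_u(\emptyset)$, and $\phi(Z)=0$ otherwise. Let $G^*$ be the intersection of the $G_\gamma$ over $\gamma\in[K]\setminus\{\gamma^*\}$. Neither $\phi$ nor $G^*$ depends on the switches in $I$. Write $\alpha\lesssim\beta$ for $\alpha\le\beta+O(1/K)$. We claim that
\begin{align*}
P_0(\widetilde Z\in\mathcal E)-\varepsilon_{i-1}
&\overset{(1)}{\lesssim}\E\nolimits_{P_0}[\phi\,\mathbf 1_{G_0\cap\dots\cap G_K}]
\overset{(2)}{\lesssim}\E\nolimits_{P_1}[\phi\,\mathbf 1_{G^*}]
\overset{(3)}{\lesssim}P_2(Z\in\mathcal E,\ G^*)\\
&\overset{(4)}{\lesssim}P_2(Z\in\mathcal E,\ G_1\cap\dots\cap G_K)
\overset{(5)}{\lesssim}P_3(Z\in\mathcal E).
\end{align*}
Step 1 follows from Lemmas~\ref{lem:noise} and~\ref{lem:mask}(a). In the latter, conditioning on $y_j=0$ costs a factor 2. Steps 2 and 5 follow from \eqref{eq:ratio}.

For Step 3, erase only the switches in $I$. In $P_1$ and $P_2$ the columns see all options, so $u$ is the only node affected by these switches. The probabilities of such a record in $P_2$ and $P_1$ are therefore in the ratio $q_u(a_y)/q_u(\emptyset)$. This ratio is at least $1-1/K$ wherever $\phi>0$. Also, given this record in $P_2$, the erased switches have exactly the law used to define $\widetilde Z$.

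For Step 4, note that $\gamma^*$ is independent of the execution and of $G_1,\dots,G_K$. So the probability that $G_{\gamma^*}$ is the only one of them to fail is at most $1/K$.
\end{proof}

\subsection{The last reply of the center}

An outcome determines the instructions of round $i$. Extend the conversation of $u$ by its round-$i$ instruction, and by the reply it gives when it sees its selected options and $a_y$. For a set $a$ of edges, put $a$ in place of block $j$ and redraw $y_{j+1},\dots,y_b$. Let $\chi(a)$ be the probability that $u$ is then consistent with the extended conversation.

Let $\mathcal A$ be the set of outcomes for which a new class-$j$ block $a$ into the parent satisfies $\chi(a)/\chi(\emptyset)\in[2/3,3/2]$ with probability at least $1-K^{-2}$. An undefined ratio counts as a failure.

\begin{lemma}\label{lem:last}
$P_0(\widetilde Z\in\mathcal A)\ge1-O(1/K)$.
\end{lemma}

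\begin{proof}
Since $y_j=0$, the block $a_j$ is unused and can serve as the new block. By Markov's inequality it suffices to show that, for $\widetilde Z$,
\begin{equation}\label{eq:last}
\Pr\bigl[\chi(a_j)/\chi(\emptyset)\notin[2/3,3/2]\bigr]=O(K^{-3}).
\end{equation}
At the cost of a factor 2, let $y$ be uniform in $\{0,1\}^b$.

Next we apply Lemma~\ref{lem:fresh} to the tuple $T$ of columns of $a_1,\dots,a_b$. Let $\omega$ consist of the input, $u$, $I$, $j$ and the shapes of these blocks. Let $F$ consist of $u$ and the columns of its options. Let $D$ be the conversation of $u$ and its round-$i$ instruction, so $H(D\mid\omega)=O(K)$. The probability in \eqref{eq:last} is the expectation of a $[0,1]$-valued function of $(\omega,\sigma|_F,D,\sigma(T))$. So, up to an error $O(z^{-5})$, we may assume that all of $a_1,\dots,a_b$ go into $C$. Now $j$ is independent of everything else.

Fix everything except $j$, $y$ and the new setting $x$ of $I$. Let $R$ be the set of pairs $(x,y)$ for which $u$ is consistent with its $t$-round conversation. We draw $y$ uniformly, and then $x$ uniformly subject to $(x,y)\in R$. By Lemma~\ref{lem:mask}(a), except with probability $O(K^{-3})$, this law is within distance $O(K^{-3})$ of the uniform law on $R$, and $R$ has density at least $q_u(\emptyset)/2$.

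So let $(x,y)$ be uniform on $R$. Let $Y$ be the round-$i$ reply, whose length $\lambda$ is fixed by the instruction. The chain rule gives
\[
\sum_{j=1}^b\bigl(1-H(y_j\mid x,y_1,\dots,y_{j-1},Y)\bigr)\le\log\frac{2}{q_u(\emptyset)}+\lambda .
\]
The right side has expectation $O(K)$, because $\lambda$ is at most the $i$-round cost of $u$ in $P_0$. Given $x,y_1,\dots,y_{j-1},Y$, the odds of $y_j=1$ are exactly $\chi(a_j)/\chi(\emptyset)$. A bit with odds outside $[2/3,3/2]$ has entropy below $0.98$. For uniform $j$ this therefore has probability $O(K/b)=O(K^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Let $v$ be a column of one of $a_{j+1},\dots,a_b$, and let $e_v$ be the edge of that block at $v$. It has the same view in $P_0$ and $P_3$. On $\mathcal N$, the outcome determines this view, and hence the $i$-round conversation of $v$. Define $q_v$ from this conversation and the panel $B_\circ$. Let $\mathcal Q$ be the set of outcomes in $\mathcal N$ with $q_v(e_v)/q_v(\emptyset)=1\pm2z^{-3}$ for all these $v$.

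Passing from $Z$ to $\widetilde Z$ does not affect $\mathcal Q$. So Lemma~\ref{lem:mask}(b) gives $P_0(\widetilde Z\in\mathcal Q)\ge1-O(z^{-2})$. By Lemmas~\ref{lem:hide} and~\ref{lem:last},
\[
P_3(Z\in\mathcal A\cap\mathcal Q)\ge1-\varepsilon_{i-1}-O(1/K).
\]

In $P_3$, the conversations used to define $\mathcal A$ and $\mathcal Q$ are the actual $i$-round conversations. So $\mathcal A\cap\mathcal Q$ can be read from the record that has the $i$-round transcript and erases the switches between $B_\circ$ and the columns $v$. The probability of such a record in $P_4$ is its probability in $P_3$ times $\prod q_v(e_v)/q_v(\emptyset)$, where the product is over the present edges $e_v$. On $\mathcal Q$ this factor is $1\pm O(z^{-2})$. Hence these records have probability at least $1-\varepsilon_{i-1}-O(1/K)$ in $P_4$ as well.

On each of them, for every $a$,
\[
\rho_C(a)=(1\pm O(z^{-2}))\,\chi(a)\prod_vq_v(\emptyset).
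\]
Thus $\chi(a)/\chi(\emptyset)\in[2/3,3/2]$ implies $\rho_C(a)/\rho_C(\emptyset)\in[1/2,2]$, and $C$ is safe.
\end{proof}

\section{Information-Theoretic Tools}\label{sec:tools}

In this section we prove the four lemmas used above. None of the proofs relies on Theorem~\ref{thm:safe}.

\subsection{Decoupling and localization}

\begin{proof}[Proof of Lemma~\ref{lem:dec}]
Fix $S$. For a transcript $\pi$, let $\beta(\pi)$ be the probability under $\bigotimes_\ell\nu_\ell$ that all nodes of $B$ are consistent with $\pi$. By the box property, the posterior is $\bigotimes_\ell\nu_\ell$ conditioned on this event. So the relative entropy is $\log(1/\beta(\pi))$.

Let $P$ be the law of the transcript. Let $Q$ be its law when the nodes of $B$ reply with uniformly random bits. If they send $k(\pi)$ bits in $\pi$, then $Q(\pi)=P(\pi)2^{-k(\pi)}/\beta(\pi)$ whenever $P(\pi)>0$. The lemma follows from $\E_P\log(Q/P)\le0$.
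\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:local}]
A random set with $L$ dump hubs of each weight has expected cost at most $KLz$. Fix such a set $B$ with expected cost at most $KLz$, and declare it silent. Let $S$ consist of $\sigma$ and the switches of the other dump hubs. Let $\xi_k$ be the rest of the input of copy $k$, including its switches with $B$. Let $\tau_t$ consist of $S$ and the $t$-round transcript. Let $Y_{k,t}$ be the replies of copy $k$ in round $t$.

A coordinator for copy $k$ works as follows. Its tape contains $\tau_0=S$ and independent random bits. In round $t$ it sends copy $k$ the instructions determined by $\tau_{t-1}$ and receives $Y_{k,t}$. It then draws $\tau_t$ from the true conditional law given $(\tau_{t-1},Y_{k,t})$. If that law is undefined, it gives up.

By the chain rule, the relative entropy of the true law of $(\xi_k,\tau_h)$ with respect to the simulated law is
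\[
\sum_{t=1}^h\mathbf I(\xi_k;\tau_t\mid\tau_{t-1},Y_{k,t}).
\]
The law $\nu_k$ of Lemma~\ref{lem:dec} after $t$ rounds is determined by $(\tau_{t-1},Y_{k,t})$. So the $t$-th term is at most $\E\KL(\mathrm{law}(\xi_k\mid\tau_t)\|\nu_k)$. By superadditivity and Lemma~\ref{lem:dec}, these bounds sum over $k$ to at most $KLz$. By Pinsker's inequality, the simulation error averaged over the $L^2$ copies is at most $\sqrt{hKz/L}\le1/100$.

Let the coordinator also give up before any round that would raise the total cost above $KN_*/2$. The remaining empty instructions cost $O(h^2N_*)\le KN_*/2$. By Markov's inequality, a uniformly random copy exceeds this limit in the true execution with probability at most $1/100$. So some copy has total error at most $1/50$.
\end{proof}

\subsection{Fresh IDs}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Given $\omega$, draw $k=z^{80}$ independent copies $T_1,\dots,T_k$ of $T$ and $T'_1,\dots,T'_k$ of $T'$, and a uniform index $\ell\in[k]$. We may take $T=T_\ell$ and $T'=T'_\ell$. All entries of the $2k$ tuples are distinct and outside $F$, except with probability $O((zk)^2z^{-200})=O(z^{-5})$.

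In that case, condition on $\omega$, the $2k$ tuples, $\sigma$ on all other roles, and the unordered pairs $\{\sigma(T_1),\sigma(T'_1)\},\dots,\{\sigma(T_k),\sigma(T'_k)\}$. The orders of these pairs are $k$ independent fair bits. So the information that $D$ has about the $\ell$-th bit is at most $z^{70}/k$ on average. By Pinsker's inequality, replacing that bit by an independent fair bit changes the joint law by $O(z^{-5})$. After this replacement, the two random variables in the lemma have the same law.
\end{proof}

\subsection{Masking}

\begin{proof}[Proof of Lemma~\ref{lem:mask}]
Write $q=q_v$. Given the tape and all input outside $I$, the switches in $I$ are still fair coins. So a conversation of $v$ has conditional probability at most its value of $q(\emptyset)$. Hence $\E\log(1/q(\emptyset))$ is at most the conditional entropy of the conversation, which is at most $K$.

We treat the two cases together. In (a), put $k=b$, $\delta=K^{-3}$ and $\kappa=d/2$, and let \emph{bank} $c$ be the class-$c$ switches of the chosen bundle. In (b), put $k=1$, $f_1=\{e\}$, $\delta=z^{-3}$ and $\kappa=z^{20}$. The single bank consists of the switches of $v$ with the hubs that have the weight of $e$, using only silent hubs for the dump. In both cases, $I$ contains $\kappa\ge(Kk/\delta)^5$ random switches of each bank, and each bank has at least $\kappa$ others. We must show that $\E_y|q(f_y)-q(\emptyset)|\le\delta q(\emptyset)$ with probability at least $1-\delta$.

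Let $g_c(y)$ be $q$ of the union of the $f_{c'}$ with $c'\le c$ and $y_{c'}=1$. Let $\bar g_c=\E_yg_c(y)$ and $\lambda=2K/\delta$. By Markov's inequality, $q(\emptyset)\ge2^{-\lambda}$ with probability at least $1-\delta/2$. Say that \emph{step $c$ fails} if
\[
\bar g_{c-1}\ge2^{-\lambda-1}\quad\text{and}\quad\E_y|g_c-g_{c-1}|>\frac{\delta}{2k}\,\bar g_{c-1}.
\]
Suppose $q(\emptyset)\ge2^{-\lambda}$ and no step fails. By induction, $\bar g_c/q(\emptyset)\in[1/2,2]$ for all $c$, and the triangle inequality gives the desired bound. So it suffices to show that each step fails with probability at most $\delta/2k$.

Pick a uniform switch $\ell$ of bank $c$ outside $I$, and let $I^+=I\cup\{\ell\}$. If $\ell$ is off, flipping it only adds edges at $v$. We first analyze step $c$ with these edges in place of $f_c$.

Fix the execution, $I^+$ and $f_1,\dots,f_{c-1}$. Then $\ell$ is uniform among the $\kappa+1$ members of $I^+$ in bank $c$. Let $R$ be the set of pairs (setting $x$ of $I^+$, bits $y_{<c}$) for which $v$, with the corresponding $f_{c'}$ added, is consistent. This set does not depend on $\ell$. If $\ell$ is off and $\bar g_{c-1}\ge2^{-\lambda-1}$, then $R$ has density at least $2^{-\lambda-2}$.

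Assume that $R$ has at least this density. Under the uniform law on $R$, put
\[
\Delta_\ell=\E\bigl|2\Pr[x_\ell=1\mid y_{<c}]-1\bigr| .
\]
By Pinsker's inequality and subadditivity of entropy,
\[
\sum_\ell\Delta_\ell^2/2\le\sum_\ell\bigl(1-H(x_\ell\mid y_{<c})\bigr)\le\lambda+2 .
\]
If $\ell$ is off, then $\Delta_\ell=\E_y|g_c-g_{c-1}|/\bar g_c$. So step $c$ can fail only if $\Delta_\ell>\delta/4k$. At most $32(\lambda+2)k^2/\delta^2$ switches satisfy this.

The switches of a bank are off independently, with probability $1/4$ in (a) and $1/2$ in (b). By Lemma~\ref{lem:mark}, if $\ell$ is chosen uniformly among the off switches of the bank outside $I$, then step $c$ fails with probability
\[
O\bigl(Kk^2/(\delta^3\kappa)+\kappa^{-1/2}\bigr).
\]

Finally we return from the edges of $\ell$ to $f_c$. In (a), the edges of $\ell$ form a class-$c$ block that has no effect on the execution. We may redraw it and give it the same shape as $f_c$. In (b), the edge of $\ell$ leads to a uniform hub in a set that has size at least $L/4$, except with exponentially small probability.

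Let $\omega$ consist of the input, $v$, $I$, $f_1,\dots,f_{c-1}$, the weights of $f_c$, and the sets from which its endpoints are drawn. Let $F$ consist of $v$, its neighbors under any setting of $I$, and the endpoints of $f_1,\dots,f_{c-1}$. Let $D$ be the conversation of $v$. The other endpoints of the edges of $\ell$ form a fresh tuple, and so do those of $f_c$. In (b) this uses that the row $u$ is adjacent to the random column $v$ with probability at most $z/N$. Failure of step $c$ is a function of $\omega$, $\sigma|_F$, $D$ and the IDs of the tuple. By Lemma~\ref{lem:fresh}, the replacement changes its probability by $O(z^{-5})$. The total is at most $\delta/2k$, as required.
\end{proof}

\end{document}
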